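# Rare State Recovery for Multivariate Hidden Markov Models with Switching Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**

A high-dimensional time series may spend very little time in the regime of greatest interest. We ask how many of $T$ observations a hidden state must receive before its visits can be located. The states have mean zero and unknown covariance matrices with bounded spectra, separated by a constant in the scaled Frobenius norm.

Suppose that the innovations have Gaussian-type concentration, that the dimension satisfies $p\ge C\log^2T$, and that the self-transition probabilities are bounded away from zero. We recover the whole hidden path in polynomial time once every state receives $\exp(c\sqrt{\log T})$ observations, for any fixed $c>0$. Shrinkage estimators computed from this path equal their oracle versions with high probability.

We then consider two Gaussian states, with $p$ polynomial in $T$ and a fixed self-transition probability for the rare state. Here the exponent $\sqrt{\log T}$ is optimal under a planted clique hypothesis at edge density $n^{-o(1)}$, and a corresponding bound for low-degree polynomials holds unconditionally. Without limits on computation, the minimax thresholds for detection and exact recovery in this model are multiples of $\log T$, and we determine both constants. They coincide exactly when the self-transition probability is at most $(3-\sqrt5)/2$.

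**Keywords:** High-dimensional time series, Rare regimes, Hidden path reconstruction, Shrinkage, Computational thresholds

## 1 Introduction

Hidden Markov models with state-dependent covariance matrices describe, for example, a large portfolio whose correlations change during a crisis. Such a state is visited seldom, so its effective sample size can be far below the dimension. This difficulty motivated Fiecas, Franke, von Sachs and Tadjuidje [13] to combine the EM algorithm with the shrinkage estimators of Ledoit and Wolf [21] and Sancetta [24]. Their theory assumes an oracle that reveals the states, while reconstruction of the path is examined numerically. In this paper we ask how rare a state can be before that oracle can no longer be replaced by the data.

Let $S_t$ be a homogeneous Markov chain on $\{1,\dots,K\}$, $K\le T$, with transition probabilities $a_{jk}$. We observe

$$X_t=\Sigma_{S_t}^{1/2}\varepsilon_t\in\mathbb R^p,\qquad t=1,\dots,T. \tag{1}$$

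This is the model of [13] with zero means, so that only the covariances distinguish the states. We write $\langle A,B\rangle=p^{-1}\operatorname{tr}(AB')$ and $\|A\|^2=\langle A,A\rangle$. The effective sample size of state $k$ is $N_k=|\{t:S_t=k\}|$. Our assumptions are the following, with fixed positive $\kappa,\Lambda,\tau$.

**A1)** The $\varepsilon_t$ are i.i.d. with mean $0$ and covariance $I_p$, and are independent of the chain. For every 1-Lipschitz $f$ and real $u$, $\mathbb E\exp\{u(f(\varepsilon_t)-\mathbb Ef(\varepsilon_t))\}\le e^{\kappa u^2/2}$.

**A2)** $\lambda_{\max}(\Sigma_k)\le\Lambda$ for all $k$, and $\|\Sigma_j-\Sigma_k\|^2\ge\tau$ for $j\ne k$.

Assumption A1) is stronger than the moment condition of [13]. It covers Gaussian innovations and all isotropic laws with a bounded log-Sobolev constant. No sparsity is required, and there is no upper bound on $p$.

The inner products $Z_{st}=X_s'X_t/\sqrt p$, $s\neq t$, have conditional variances $\langle\Sigma_{S_s},\Sigma_{S_t}\rangle$. A state with $m$ observations therefore appears as a hidden $m\times m$ submatrix. For submatrices in arbitrary position, exhaustive search succeeds when $m$ is of order $\log T$, whereas known efficient methods need a power of $T$. See Chen and Xu [9], Ma and Wu [23] and Brennan et al. [6].

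Any fixed amount of persistence removes this polynomial barrier. A sojourn of length $\ell$ contains about $\ell^2/2$ informative pairs, while describing its location costs only $\log T$. If the self-transition probability is a constant $a\in(0,1)$, the longest sojourns have length of order $\log m$. A bounded number of them becomes visible when $\log^2m$ is of order $\log T$, and they then identify all other visits. For the two-state Gaussian model of Section 3, with $p$ polynomial in $T$, we obtain the following picture.

| Expected size $m$ of the rare state | Result |
|---|---|
| $\gamma\log T$, $\gamma<\gamma_{\rm det}$ | Detection is impossible |
| $\gamma\log T$, $\gamma_{\rm det}<\gamma<\gamma_{\rm rec}$ | Detection is possible, exact recovery is not |
| $\gamma\log T$, $\gamma>\gamma_{\rm rec}$ | Exact recovery is possible |
| $\log T\le m\le\exp(o(\sqrt{\log T}))$ | Neither is possible in polynomial time, under Hypothesis PC of Section 4 |
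| $\exp(c\sqrt{\log T})$, any $c>0$ | Exact recovery is possible in polynomial time |

The benefit of memory in high dimensions has been quantified by Zhang and Weinberger [25] and Karagulyan and Ndaoud [19] for estimation, and by Kaddouri and Ndaoud [18] for sharp label recovery. These papers treat two equally frequent states with means $\pm\theta$ and isotropic noise. Clustering by covariance through kernel matrices was studied for independent data by Couillet and Benaych-Georges [11] and Cohen-Steiner and de Vitis [10].

Closest to our question are Butucea and Ingster [8] and Dadon et al. [12]. They compare submatrices of elevated mean on arbitrary index sets with submatrices on intervals, and [12] shows that the interval problem has no hard phase. A Markov chain produces many short intervals, with signal between as well as within them. As far as we know, the resulting computational scale is new, as are the two statistical thresholds for $a>0$.

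Section 2 gives the reconstruction algorithm for any number of states. Section 3 determines the statistical thresholds, and Section 4 the computational limits. Proofs follow the references.

## 2 Hidden Path Reconstruction without an Oracle

### 2.1 Defining the estimator

For a truncation level $M$, put $H_{st}=Z_{st}^2\wedge M$ for $s\ne t$, and $H_{tt}=0$. Let $H(A,B)$ be the average of $H_{st}$ over $A\times B$. Given an integer $1\le\ell\le\log T$, call the intervals $\{(i-1)\ell+1,\dots,i\ell\}$ *cells*. For a constant $C_1$, set

$$d=\lceil C_1\log T/\ell^2\rceil,\qquad w=\lceil C_1\log T/\ell\rceil .$$

Enumerating small seeds and extending them is a familiar device for planted cliques, see Alon et al. [1]. Our seeds are too small to classify single observations, so they are first used to classify cells.

**Algorithm 1** Reconstruction from long sojourns

1. Set $V=\{1,\dots,T\}$.
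2. For every union $U$ of $d$ cells in $V$, rank the other cells $E\subset V$ by $H(E,U)$. Let $A_U$ be the union of the highest $w$, and $B_U$ the union of the next $w$.
3. Among the pairs $(A_U,B_U)$, keep a pair $(A,B)$ that maximizes $\hat g=H(A,B)$.
4. Form $I=\{t\in V:H(\{t\},A)\ge\hat g-\tau/4\}$, and then $J=\{t\in V:H(\{t\},I)\ge\hat g-\tau/4\}$.
5. Output $J$ as a state and remove it from $V$. Return to step 2 unless $V$ is empty.

The algorithm stops with failure if a step cannot be carried out or if $J$ is empty. It does not use $K$.

### 2.2 Properties of the resulting estimator

**Theorem 1** *Assume A1) and A2). There are constants $M,C_1,C,T_0$, depending only on $\kappa,\Lambda,\tau$, with the following property. Let $T\ge T_0$, $p\ge C\log^2T$ and $\min_ka_{kk}\ge a$. Let the integers $m$ and $1\le\ell\le\log T$ satisfy*

$$m\,a^{2\ell-2}\ge C\ell\log T\qquad(0^0=1). \tag{2}$$

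*Then Algorithm 1 returns the exact partition of $\{1,\dots,T\}$ into states with probability at least*

$$1-T^{-1}-P(0<N_k<m\text{ for some }k).$$

*It uses $O(pT^2+KT^{d+1}\log T)$ operations on this event, and $O(pT^2+T^{d+2}\log T)$ in all cases.*

Neither stationarity nor mixing is needed. The choice $\ell=1$ shows that $C\log T$ observations per state suffice without any persistence.

For fixed $a\in(0,1)$, $m\ge\log^3T$ and large $T$, condition (2) holds with $\ell=\lfloor\log m/(4\log(1/a))\rfloor\wedge\lfloor\log T\rfloor$. The running time is then

$$O(pT^2)+\exp\Big\{O\Big(\log T+\Big(\frac{\log T}{\log m}\Big)^2\Big)\Big\}. \tag{3}$$

This is polynomial whenever $m\ge\exp(c\sqrt{\log T})$. For large $c$ we even have $d=1$, and for bounded $K$ the cost is then that of computing the Gram matrix. We have not optimized the constants.

On the event of Theorem 1, every statistic computed from the data and the reconstructed path equals its oracle version, up to relabelling. This includes the number of visited states, the empirical transition matrix, the shrinkage weights and the shrinkage estimators. For a fixed irreducible chain, all $N_k$ are of order $T$ with probability tending to one. Hence Theorem 1 of [13] holds for a feasible estimator in model (1), once our A1), A2) and $p\ge C\log^2T$ are added to its assumptions.

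## 3 The Smallest Effective Sample Size

### 3.1 A model with one rare state

In this section and the next we assume the following.

**B1)** The innovations are Gaussian and $K=2$. The chain is stationary, with $P(S_t=2)=m/T$ and $a_{22}=a$.

**B2)** $p\ge T^\beta$ for a fixed $\beta\in(0,1]$.

**B3)** $(\Sigma_1,\Sigma_2)$ belongs to the class $\mathcal P$ of pairs with eigenvalues in $[1/\Lambda,\Lambda]$ and $\|\Sigma_2-\Sigma_1\|^2\ge\tau\|\Sigma_1\|^2$. Here $\tau>0$ and $\Lambda>(\sqrt\tau+\sqrt{1+\tau})^2$ are fixed.

Let $R=\{t:S_t=2\}$. *Exact recovery* means $\inf_{\mathcal P}P(\hat R=R)\to1$. For *detection*, the null hypothesis is that the data are i.i.d. $N(0,\Sigma_1)$ with unknown $\Sigma_1$ having eigenvalues in $[1/\Lambda,\Lambda]$. The risk of a test is the sum of its two worst-case error probabilities, and detection means that this risk tends to zero.

### 3.2 Sharp thresholds

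A *run* of a set $A$ is a maximal interval in it, and $r(A)$ is the number of runs. Put

$$\omega(x)=\frac{\tau x^2}{2(1+\tau)}-\frac{\log(1+\tau)}2,\qquad D=\frac{\tau-\log(1+\tau)}2 .$$

These are the log-likelihood ratio and the Kullback–Leibler divergence of $N(0,1+\tau)$ with respect to $N(0,1)$. Let $\delta=T^{-\beta/3}$ and $\lambda=\log T+\sqrt{\log T}$.

**Algorithm 2** Penalized scan

1. Compute $z_t=(T-1)^{-1}\sum_{s\ne t}Z_{st}^2$. If $\max z_t-\min z_t>6\delta$, split the $z_t$ at their midrange and return the smaller group as $\hat R$.
2. Otherwise, return a set $\hat R$, possibly empty, that maximizes
$$\hat F(A)=\sum_{s<t,\ s,t\in A}\omega(Z_{st}/\sqrt{z_1})-\lambda\,r(A)\qquad\text{over }|A|\le\log^2T.$$

**Theorem 2** *Assume B1)–B3), with fixed $a\in[0,1)$ and $m=\gamma\log T$ for a fixed $\gamma>0$. Define*

$$\gamma_{\rm det}=\frac{2(1-a)}{D\,\max_{i=0,1,\dots}a^i\{1+i(1-a)\}^2},\qquad \gamma_{\rm rec}=\frac2D\max\Big\{1-a,\ \frac1{1+2a-a^2}\Big\}.$$

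*a) If $\gamma>\gamma_{\rm det}$, the test that rejects when Algorithm 2 returns a nonempty set has risk tending to $0$. If $\gamma<\gamma_{\rm det}$, every test has risk at least $1-o(1)$.*

*b) If $\gamma>\gamma_{\rm rec}$, Algorithm 2 achieves exact recovery. If $\gamma<\gamma_{\rm rec}$, every estimator satisfies $\inf_{\mathcal P}P(\hat R=R)\to0$.*

The thresholds do not depend on $p$. Algorithm 2 uses only $\tau$ and $\beta$, whereas the lower bounds hold even when $a$, $m$ and $\Sigma_1$ are known. For $a=0$, both constants equal $2/D$, the value for a hidden submatrix with independent entries (Hajek et al. [15]).

Each of the two maxima is attained by its first term exactly when $a^2-3a+1\ge0$. So for $a\le(3-\sqrt5)/2$, the problem passes directly from undetectable to exactly recoverable at $2(1-a)/D$. For larger $a$ the thresholds separate. Detection is then best done by ignoring short sojourns, while exact recovery is limited by sojourns of length one. Dense substructures play a related role for general planted subgraphs in Lee et al. [22].

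## 4 Computational Limits

We give two lower bounds. The first is unconditional and concerns polynomial statistics, a standard proxy for efficient methods (Kunisky et al. [20]). The second concerns all algorithms and uses the following hypothesis.

**Hypothesis PC** *Let $q=q_n\in(0,1/2]$ satisfy $\log(1/q)=o(\log n)$. No randomized polynomial-time test distinguishes, with both errors tending to zero, the Erdős–Rényi graph $G(n,q)$ from the same graph with a clique planted on $\lceil n^{1/3}\rceil$ random vertices.*

This asks more than the usual hypothesis with $q=1/2$. A version with $q=2^{-\log^{0.99}n}$ was used by Applebaum et al. [2], and Hajek et al. [14] discuss the dependence on $q$. We count real arithmetic operations, allow sampling from standard distributions, and regard $m$ and $p$ as given. Put

$$\ell_*=1+\frac{2\log m}{\log(1/a)},$$

with $\ell_*=1$ if $a=0$. This bounds the longest sojourn in the rare state with high probability.

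**Theorem 3** *Assume B1)–B3) and $m\ge\log T$. Let $Q$ be the law of i.i.d. $N(0,I_p)$ data.*

*a) Let $a=a_T\le a_0<1$. There are a constant $c>0$ and a prior on $\mathcal P$ with $\Sigma_1=I_p$ such that, for $m\le T^c$, the resulting law $P$ of the data satisfies*

$$|\mathbb E_Pf-\mathbb E_Qf|\le o(1)\Big(\sqrt{\operatorname{var}_Pf}+\sqrt{\operatorname{var}_Qf}\Big), \tag{4}$$

*uniformly over polynomials $f$ of degree at most $c(\log T/\ell_*)^2$.*

*b) Let $a\in[0,1)$ be fixed, $p\le T^{O(1)}$ and $\log m=o(\sqrt{\log T})$. Under Hypothesis PC, no randomized polynomial-time algorithm achieves detection or exact recovery.*

For fixed $a\in(0,1)$, the degree in a) has order $(\log T/\log m)^2$, the quantity in the exponent of (3). Independent labels correspond to $a=m/T$ and $\ell_*\le2$. For them, polynomials of degree $(c/4)\log^2T$ still fail at $m=T^c$. In this sense the gain in Theorem 1 comes from the Markov dependence.

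Since B3) implies A2) with separation $\tau/\Lambda^2$, Theorem 1 applies to this model. Together with part b), it places the polynomial-time threshold at $\log m\asymp\sqrt{\log T}$ for every fixed $a\in(0,1)$, under Hypothesis PC. This includes the case $p\asymp T$ emphasized in [13].

## Proofs and Technical Lemmas

Throughout, $T$ is large, and "w.h.p." means with probability tending to one, uniformly in the covariance matrices. We write $g_{jk}=\langle\Sigma_j,\Sigma_k\rangle\in[0,\Lambda^2]$. For a set $A$ of times, $X_A$ is the $p\times|A|$ matrix of its observations and $\Sigma_A=|A|^{-1}\sum_{t\in A}\Sigma_{S_t}$.

### Reconstruction for any number of states

**Lemma 1** *Assume A1) and A2), and fix $\eta\in(0,1)$. There are constants $M\ge\Lambda^2$ and $c>0$ such that the following holds for $p\ge\log^2T$, conditionally on any path. There is an event $\mathcal E$ of probability at least $1-T^{-3}$ with*

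$$P\big(|H(A,B)-\langle\Sigma_A,\Sigma_B\rangle|>\eta,\ \mathcal E\big)\le2e^{-c|A||B|}$$

*for all disjoint nonempty $A,B$ such that $|B|\le p/\log T$.*

**Proof:** Let $\mathcal E_B$ be the event that $\|X_B\|_{\rm op}\le C_2\sqrt p$ and that $|X_t'\Sigma_kX_t/p-g_{k,S_t}|\le\eta/4$ for all $t\in B$ and all $k$. Let $\mathcal E$ be the intersection of these events over $|B|\le p/\log T$.

There are at most $e^{2p}$ such sets. For unit vectors $u,v$, the variable $u'X_Bv$ is sub-Gaussian with variance proxy $\kappa\Lambda$. We use $1/4$-nets of the two spheres, each with at most $9^p$ points. A union bound shows that, for large $C_2$, all the operator norm bounds hold with probability at least $1-e^{-p}$.

The Euclidean norm of $\Sigma_k^{1/2}X_t$ is a $\Lambda$-Lipschitz function of $\varepsilon_t$, with second moment $pg_{k,S_t}$ and variance at most $\kappa\Lambda^2$. It therefore equals $\sqrt{pg_{k,S_t}}+O(\sqrt{\log T})$ with probability at least $1-T^{-6}$. A union bound over $t$ and $k$ gives $P(\mathcal E)\ge1-T^{-3}$.

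Now condition on a value of $X_B$ in $\mathcal E_B$. For $s\in A$ and $t\in B$, the variable $Z_{st}$ is centred, has variance $X_t'\Sigma_{S_s}X_t/p$, and has a bounded fourth moment by A1). Truncation changes its second moment by $O(1/M)$. For large $M$, the conditional mean of $H(A,B)$ is thus within $\eta/2$ of $\langle\Sigma_A,\Sigma_B\rangle$.

The map $x\mapsto x^2\wedge M$ is $2\sqrt M$-Lipschitz. Hence $H(\{s\},B)$, as a function of $\varepsilon_s$, has Lipschitz constant at most

$$\frac{2\sqrt{M\Lambda}\,\|X_B\|_{\rm op}}{\sqrt{p|B|}}\le\frac{2C_2\sqrt{M\Lambda}}{\sqrt{|B|}}.$$

These variables are conditionally independent over $s\in A$. By A1), their average is sub-Gaussian with variance proxy $O(1/(|A||B|))$. ∎

**Proof of Theorem 1:** Let $\eta$ be a small constant. The constants in $O(\eta)$ below depend only on $\Lambda$ and $\tau$. Take $M$ and $c$ from Lemma 1, then choose $C_1$ large, and finally $C$ large. Put $n=w\ell$, so that $C_1\log T\le n\le(C_1+1)\log T\le p/\log T$. Let $\mathcal C_k=\{t:S_t=k\}$.

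a) *Every visited state contains many cells.* Generate the chain by attaching to each state an i.i.d. list of successors, used at successive visits. Divide the first $m$ visits to $k$ into groups of $2\ell-1$. Each group is a time interval with probability $a_{kk}^{2\ell-2}$, independently of the others, and such an interval contains a cell.

By (2), the expected number of these intervals is at least $(C/4)\log T$. Apply Chernoff's bound for each $k$. Outside an event of probability $T^{-2}$, every state with $N_k\ge m$ contains at least $(C/8)\log T$ cells.

We may therefore condition on a path for which each nonempty $\mathcal C_k$ contains at least $d+2w$ cells and $N_k\ge3Mn/\eta$. Fix a union $U_k$ of $d$ cells in $\mathcal C_k$, and note that $|U_k|\le n$.

b) *Uniform approximations.* With probability at least $1-T^{-2}$:

- (i) $|H(A,B)-\langle\Sigma_A,\Sigma_B\rangle|\le\eta$ for all disjoint $A,B$ of size $n$;
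- (ii) $|H(E,U_k)-\langle\Sigma_E,\Sigma_k\rangle|\le\eta$ for all visited $k$ and all cells $E$ disjoint from $U_k$;
- (iii) $|H(\{t\},\mathcal C_k)-g_{S_t,k}|\le2\eta$ for all $t$ and all visited $k$.

Indeed, Lemma 1 bounds the probabilities that (i) and (ii) fail on $\mathcal E$ by $2T^{2n}e^{-cn^2}$ and $2T^2e^{-cd\ell^2}$. For (iii), divide $\mathcal C_k\setminus\{t\}$ into sets of size $n$ and apply the lemma to each, at total cost $2T^2e^{-cn}$. At most $n$ terms remain, and they contribute at most $Mn/N_k\le\eta$.

c) *One round removes exactly one state.* Suppose that $V$ is a union of classes $\mathcal C_k$. Let $g_*$ be the largest $g_{kk}$ among these classes, attained at $k_*$. For states $j,k$ in $V$, A2) gives

$$g_{jk}\le\tfrac12(g_*+g_{kk})-\tfrac\tau2\,1_{\{j\ne k\}}\le g_*-\tfrac\tau2\,1_{\{j\ne k\}}. \tag{5}$$

Consider the seed $U_{k_*}$. By (ii), at least $2w$ other cells score at least $g_*-\eta$. By (ii) and (5), any cell with such a score has at most a fraction $4\eta/\tau$ of its points outside $\mathcal C_{k_*}$. By (i), the pair generated by this seed has value at least $g_*-O(\eta)$. The selected pair therefore satisfies

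$$\hat g=g_*+O(\eta),\qquad\langle\Sigma_A,\Sigma_B\rangle\ge g_*-O(\eta).$$

Some state $k$ occurring in $B$ has $\langle\Sigma_A,\Sigma_k\rangle\ge g_*-O(\eta)$. Averaging (5) over $A$ shows that $g_{kk}\ge g_*-O(\eta)$ and that only a fraction $O(\eta)$ of $A$ lies outside $\mathcal C_k$. In particular, $\langle\Sigma_j,\Sigma_A\rangle=g_{jk}+O(\eta)$ for all $j$. For small $\eta$, comparing any score of the form $g_{S_t,k}+O(\eta)$ with $\hat g-\tau/4$ correctly decides whether $t\in V$ belongs to $\mathcal C_k$.

Fewer than $n$ points $t\notin A$ have $H(\{t\},A)-\langle\Sigma_{S_t},\Sigma_A\rangle>\eta$, since $n$ such points would violate (i). The same holds for deviations below $-\eta$. Thus $|I\,\triangle\,\mathcal C_k|\le3n$. It follows that, for every $t$,

$$|H(\{t\},I)-H(\{t\},\mathcal C_k)|\le3Mn/N_k\le\eta.$$

Together with (iii), this gives $J=\mathcal C_k$. Induction proves that the whole partition is correct.

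The matrix $H$ costs $O(pT^2)$ operations. Each round examines at most $T^d$ seeds at cost $O(T\log T)$ each, and step 4 costs $O(T^2)$. There are at most $K$ rounds on the event above and at most $T$ in any case. ∎

### The path of a rare state

From now on B1)–B3) are in force. Put $b=1-a$, so that $a_{12}=bm/(T-m)$. Call a set *regular* if it has at most $2m$ points, avoids $1$ and $T$, and has runs of length at most $\ell_*$ that are more than $\sqrt T$ apart.

In the *Poisson model* we draw a $\operatorname{Poisson}(bm)$ number of independent intervals. Each has a uniform left endpoint in $\{1,\dots,T\}$ and an independent length $L$ with $P(L>i)=a^i$.

**Lemma 2** *Let $a\le a_0<1$, $m\to\infty$ and $m\le T^{1/10}$. Uniformly over regular $A$, $P(R=A)$ is $1+o(1)$ times the probability that the Poisson intervals are exactly the runs of $A$. The set $R$ is regular w.h.p., and its law is within $o(1)$ in total variation of the law of the union of the Poisson intervals.*

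**Proof:** With $k=r(A)$, the two probabilities are

$$(1-m/T)\,a_{12}^kb^ka^{|A|-k}(1-a_{12})^{T-1-|A|-k}\quad\text{and}\quad e^{-bm}(bm/T)^kb^ka^{|A|-k}. \tag{6}$$

They agree up to a factor $1+O(m^2/T)$. In the Poisson model, the total length has mean $m$ and variance $O(m)$, and $P(L>\ell_*)\le m^{-2}$. The probability of touching an endpoint or violating the spacing condition is $O(m^2/\sqrt T)$. So w.h.p. the intervals are the runs of a regular set, and the remaining claims follow. ∎

Let $R_i$ be the union of the runs of $R$ longer than $i$, and let $x_i=a^i(1+ib)$. We set $R_\infty=\emptyset$ and $x_\infty=a^\infty=0$.

**Lemma 3** *In Lemma 2, let $a$ be fixed and put $n=|R|$. The following hold w.h.p., with $o(1)$ terms uniform in $A$ and $B$.*

*a) For each fixed $i\ge0$, $|R_i|=(x_i+o(1))m$ and $r(R_i)=(ba^i+o(1))m$.*

*b) Every union $A$ of runs of $R$ satisfies $D|A|^2/2\le(1+o(1))\,r(A)\,m/\gamma_{\rm det}$.*

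*c) Every $B\subset R$ satisfies $r(R)-r(B)\le(1+o(1))\,\gamma_{\rm rec}D\,(n^2-|B|^2)/(2n)$.*

**Proof:** We work in the Poisson model, with lengths $L_1,L_2,\dots$. Part a) is the law of large numbers.

b) For nonempty $A$ and $y=|A|/r(A)$,

$$\frac{|A|^2}{r(A)}=2y|A|-y^2r(A)\le\sum_{j\le r(R)}(2yL_j-y^2)_+ .$$

The summands are continuous in $y\in[0,\infty]$ and bounded by $L_j^2$, so the law of large numbers holds uniformly in $y$. With $i=\lfloor y/2\rfloor$,

$$\mathbb E(2yL-y^2)_+=a^i\{2y(i+1/b)-y^2\}\le a^i(i+1/b)^2.$$

Multiplying by $r(R)=(b+o(1))m$ proves b).

c) Let $\bar r(j)$ be the largest number of runs with total length at most $j$. If $j=|R\setminus B|$, then $r(R)-r(B)\le\bar r(j)$. The maximum is obtained by taking the shortest runs first. By a) and monotonicity, $\bar r(j)/n=h(j/n)+o(1)$ uniformly in $j$, where $h$ interpolates linearly between the points

$$\big(1-x_i,\ b(1-a^i)\big),\qquad0\le i\le\infty.$$

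We also have $\bar r(j)\le j$, and $h(x)=x$ for $x\le1-x_1=b^2$. Hence $\bar r(j)\le(1+o(1))\,n\,h(j/n)$ uniformly.

It remains to show that $h(x)\le\gamma_{\rm rec}D\{1-(1-x)^2\}/2$. The right side is concave, so it suffices to check the interpolation points. The case $a=0$ is immediate. For $a>0$, put

$$M_a=\frac{\gamma_{\rm rec}D}{2b}=\max\Big\{1,\frac b{1-x_1^2}\Big\},\qquad y_i=M_a(1-x_i^2)-(1-a^i).$$

We need $y_i\ge0$ for all $i$. By construction $y_0=0$, $y_1\ge0$ and $y_\infty\ge0$. Since $x_{i-1}-x_i=ib^2a^{i-1}$,

$$y_i-y_{i-1}=ba^{i-1}\{M_ab\,i(x_{i-1}+x_i)-1\}.$$

The sequence $i(x_{i-1}+x_i)$ is the product of a geometric sequence and two positive affine sequences, so it is log-concave. The indices with a nonnegative increment therefore form an interval, which contains $i=1$. Thus $y_i$ first increases and then decreases, and $y_i\ge\min(y_0,y_\infty)=0$. ∎

### The upper bounds in Theorem 2

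Condition on a path satisfying Lemmas 2 and 3, or on $R=\emptyset$ under the null hypothesis. Let $\mathcal E$ now be the event that, for all $s,t,k$,

$$|Z_{st}|\le\log T\ \ (s\ne t),\qquad|X_s'\Sigma_kX_t/p-g_{k,S_t}1_{\{s=t\}}|\le\delta/3,\qquad|z_t-g_{1,S_t}|\le\delta. \tag{7}$$

The first two bounds hold w.h.p. by Bernstein's inequality for Gaussian quadratic forms. Given $X_t$, the $Z_{st}$, $s\neq t$, are independent centred Gaussians with variances $X_t'\Sigma_{S_s}X_t/p$. Another application of Bernstein's inequality, together with $|R|/T=o(\delta)$, gives the third bound w.h.p.

On $\mathcal E$, if Algorithm 2 stops at step 1, then both states occur and $|g_{12}-g_{11}|>4\delta$, so the output is $R$. If $R\neq\emptyset$ and $|g_{12}-g_{11}|>8\delta$, it does stop there. It remains to analyse step 2 when $R=\emptyset$ or $|g_{12}-g_{11}|\le8\delta$. In the latter case,

$$g_{22}=\|\Sigma_2-\Sigma_1\|^2+2g_{12}-g_{11}\ge(1+\tau)g_{11}-16\delta.$$

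Let $\xi_{st}$, $s<t$, be independent centred Gaussians, with variance $\max\{g_{22}/g_{11},1+\tau\}$ if $s,t\in R$ and variance $1$ otherwise.

**Lemma 4** *In these cases, for every fixed $A$ with $|A|\le\log^2T$ and every Borel set $\mathcal B$,*

$$P\big((Z_{st}/\sqrt{g_{11}})_{s<t\in A}\in\mathcal B,\ \mathcal E\big)\le2P\big((\xi_{st})_{s<t\in A}\in\mathcal B\big).$$

**Proof:** Reveal the observations in $A$ in order. Given the earlier ones, $(Z_{st}/\sqrt{g_{11}})_{s\in A,\,s<t}$ is centred Gaussian with covariance entries $X_s'\Sigma_{S_t}X_{s'}/(pg_{11})$. Suppose the earlier observations satisfy the second bound in (7). This matrix is then within $O(|A|\delta)$, in operator norm, of the covariance of $(\xi_{st})_s$, which is at least the identity.

On the region allowed by the first bound in (7), the ratio of the two densities is therefore at most $\exp\{O(|A|^2\delta\log^2T)\}$. Integrate out the observations in reverse order, retaining at each stage only the restrictions on the earlier ones. The product of the factors is $\exp\{O(\delta\log^8T)\}\le2$. ∎

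**Proof of Theorem 2, upper bounds:** Define $F$ like $\hat F$, with $g_{11}$ in place of $z_1$. On $\mathcal E$, $\hat F-F=o(1)$ uniformly. By Lemma 4, probabilities concerning one set $A$ may be computed with the $\xi_{st}$, at the cost of a factor $2$.

a) Under the null hypothesis, $\mathbb Ee^{\omega(\xi_{st})}=1$, and so $P(F(A)\ge-1,\mathcal E)\le2e^{1-\lambda r(A)}$. There are at most $(T\log^2T)^k$ candidates with $k$ runs. The sum over $k\ge1$ tends to zero, so $\hat R=\emptyset$ w.h.p.

Under the alternative, let $i$ attain the maximum in $\gamma_{\rm det}$. Inside $R$, the terms $\omega(\xi_{st})$ stochastically dominate i.i.d. variables with mean $D$. By Lemma 3 a), w.h.p.

$$F(R_i)\ge\{D\gamma^2x_i^2/2-\gamma ba^i-o(1)\}\log^2T.$$

This tends to infinity when $\gamma>\gamma_{\rm det}$, so $\hat R\ne\emptyset$.

b) Let $\gamma>\gamma_{\rm rec}$, $n=|R|$ and $0<\zeta<1-\gamma_{\rm rec}/\gamma$.

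*Subsets of $R$.* For $B\subset R$ with $j=|R\setminus B|\ge1$, there are $(n^2-|B|^2-j)/2\ge j(n-1)/2$ pairs in $R$ that are not contained in $B$. The average of $\omega(\xi_{st})$ over these pairs is below $(1-\zeta)D$ with probability at most $e^{-cj(n-1)}$. There are at most $n^j$ choices of $B$. A union bound and Lemma 3 c) give, w.h.p. for all $B\subset R$,

$$F(R)-F(B)\ge\frac D2(n^2-|B|^2)\Big\{1-\zeta-\frac{\gamma_{\rm rec}}\gamma-o(1)\Big\}\ge c_0j\log T. \tag{8}$$

*Other candidates.* Consider $A$ with $u=|A\setminus R|\ge1$. Put $B=A\cap R$ and $j=|R\setminus B|$, and let $k\le u$ be the number of runs of $A$ that miss $R$. By regularity, a run of $A$ meets at most one run of $R$, so $r(A)=r(B)+k$.

There are $N=u(n-j)+u(u-1)/2$ pairs in $A$ that are not contained in $B$, and their $\xi_{st}$ are standard Gaussian. On (8), the inequality $F(A)\ge F(R)-1$ forces the sum of $\omega$ over these pairs to be at least $k\lambda+c_0j\log T-1$.

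For standard Gaussian $\xi$, the function $\varphi(\theta)=\log\mathbb Ee^{\theta\omega(\xi)}$ is strictly convex and vanishes at $0$ and $1$. At $\theta=\log T/\lambda$ it is therefore at most $-c/\sqrt{\log T}$. Moreover, either $j\ge u/2$ or $N\ge u(n-1/2)$. By Chernoff's inequality, the probability that $\mathcal E$ holds and the sum is this large is at most

$$2e\,T^{-k}\exp\Big\{-\theta c_0j\log T-\frac{cN}{\sqrt{\log T}}\Big\}\le2e\,T^{-k}e^{-c'(j+u)\sqrt{\log T}}.$$

There are at most $n^jT^k(2\log^2T)^u$ candidates with given $(j,u,k)$. To see this, choose $B$, then one point in each of the $k$ extra runs, and then add the remaining points one at a time, each next to the current set. The sum over $j\ge0$, $u\ge1$ and $k\le u$ tends to zero.

Thus w.h.p. $F(A)\le F(R)-1$ for every candidate $A\ne R$, and $\hat R=R$. ∎

### A least favourable prior

Fix $\tau_1>\tau$ with $(\sqrt{\tau_1}+\sqrt{1+\tau_1})^2<\Lambda$, and let $D_1$ be the corresponding divergence. We may take $\tau_1$ arbitrarily close to $\tau$. Put $\psi=\lfloor p/\tau_1\rfloor$ and $\nu=p+\psi$, and take

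$$\Sigma_1=I_p,\qquad\Sigma_2=\psi(YY')^{-1},$$

where $Y$ is a $p\times\nu$ standard Gaussian matrix. This is an inverse Wishart prior, for which the oracle posterior mean is itself a linear shrinkage estimator.

Let $y=\tau_1/(1+\tau_1)$. The extreme eigenvalues of $YY'/\nu$ converge to $(1\pm\sqrt y)^2$. Its spectral distribution converges to the Marchenko–Pastur law, whose first two inverse moments are $(1-y)^{-1}$ and $(1-y)^{-3}$, see [3]. Thus $\|\Sigma_2-I_p\|^2\to\tau_1$, and the extreme eigenvalues of $\Sigma_2$ converge to $(\sqrt{1+\tau_1}\pm\sqrt{\tau_1})^2$. So the pair lies in $\mathcal P$ w.h.p. In what follows, the data law $P$ uses this prior conditioned on $\mathcal P$.

For a fixed set $A$, let $P_A$ be the law of the data given $R=A$ under the unconditioned prior, and let $\mathcal L_A=dP_A/dQ$. Put

$$G_A=(X_A'X_A-pI)/\sqrt p.$$

Let $\Gamma_v$ be the law on symmetric matrices with density proportional to $\exp\{-\operatorname{tr}G^2/(4v)\}$, and let $\Psi_A=\log(d\Gamma_{1+\tau_1}/d\Gamma_1)(G_A)$, with $\Psi_\emptyset=0$. Under $\Gamma_{1+\tau_1}$, $\Psi_A$ is a sum of $|A|(|A|+1)/2$ independent copies of

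$$\chi=\{\tau_1\xi^2-\log(1+\tau_1)\}/2,\qquad\xi\sim N(0,1).$$

Since $\mathbb E\chi=D_1$, for every $\eta>0$ there is a $\theta_\eta>0$ with

$$\mathbb Ee^{\theta_\eta\chi}\le e^{\theta_\eta(D_1+\eta)}. \tag{9}$$

Call a matrix *moderate* if its entries are at most $\log T$ in absolute value. Under $Q$, the next lemma is a form of the Gaussian approximation of Wishart matrices in [7, 17].

**Lemma 5** *Uniformly over $|A|\le T^{\beta/10}$, $\log\mathcal L_A=\Psi_A+o(1)$ whenever $G_A$ is moderate. For $B\subset A$, the law of $G_A$ under $P_B$ is within $o(1)$, in total variation, of $\Gamma_1$ with the variances on $B\times B$ multiplied by $1+\tau_1$.*

**Proof:** Let $n=|A|$ and $W=X_A'X_A$. Integration over the Wishart matrix $\Sigma_2^{-1}$ gives

$$\mathcal L_A\propto e^{\operatorname{tr}W/2}\det(I+W/\psi)^{-(\nu+n)/2}.$$

Up to additive constants, the log-densities of $G=G_A$ under $Q$ and $P_A$ are therefore

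$$\frac{p-n-1}2\log\det\Big(I+\frac G{\sqrt p}\Big)-\frac{\sqrt p}2\operatorname{tr}G$$

and

$$\frac{p-n-1}2\log\det\Big(I+\frac G{\sqrt p}\Big)-\frac{\nu+n}2\log\det\Big(I+\frac{\sqrt p\,G}\nu\Big).$$

For moderate $G$ we have $\|G\|_{\rm op}\le n\log T$. Second-order expansion turns these expressions into $-\operatorname{tr}G^2/4$ and $-\operatorname{tr}G^2/(4(1+\tau_1))$, with error $O(n^4\log^3T/\sqrt p)=o(1)$.

The moderate matrices have probability $1-o(1)$ under $\Gamma_1$, $\Gamma_{1+\tau_1}$ and $Q$. The same is true under $P_A$. Indeed, each diagonal entry of $\Sigma_2$ is distributed as $\psi$ divided by a chi-square variable with $\psi+1$ degrees of freedom, so $\mathbb E|\operatorname{tr}\Sigma_2-p|=O(\sqrt p)$. Hence w.h.p. $|\operatorname{tr}\Sigma_2-p|\le\frac12\sqrt p\log T$ and $\lambda_{\max}(\Sigma_2)\le\Lambda$, and Bernstein's inequality applies given $\Sigma_2$.

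Integration over the moderate matrices now identifies the normalizing constants. On this set, the two densities are $1+o(1)$ times those of $\Gamma_1$ and $\Gamma_{1+\tau_1}$. Taking their ratio proves the first claim.

Under $P_B$, the density of $G_A$ is its density under $Q$ multiplied by $\mathcal L_B$. On the moderate matrices, its law is thus $(1+o(1))e^{\Psi_B}d\Gamma_1$. The measure $e^{\Psi_B}d\Gamma_1$ is the Gaussian law in the second claim, and it gives the moderate matrices mass $1-o(1)$. ∎

We now truncate the likelihood, in the spirit of [8] and, for polynomial statistics, of [4]. Fix $\eta>0$ and put

$$\Theta(A)=(D_1+\eta)\frac{|A|(|A|+1)}2+\eta\,r(A)\log T.$$

For regular $R$, restrict the joint law of $\Sigma_2$ and the data under $P_R$ to the event on which $(I_p,\Sigma_2)\in\mathcal P$, $G_R$ is moderate, and $\Psi_A\le\Theta(A)$ for every union $A$ of runs of $R$. Let $\tilde{\mathcal L}_R$ be the $Q$-density of the resulting measure on the data. It is a function of $X_R$.

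By Lemma 5 and (9), the discarded mass is at most $o(1)+\sum_{k\ge1}(2m)^kT^{-\theta_\eta\eta k}$. This is $o(1)$ if $m\le T^c$ for a sufficiently small $c>0$, which we assume from now on.

For $\emptyset\ne J\subset R$, let $Y_{R,J}=\mathbb E_Q(\tilde{\mathcal L}_R\mid X_J)$, and let $A$ be the union of the runs of $R$ that meet $J$. Since $\mathbb E_Q(\mathcal L_R\mid X_A)=\mathcal L_A$,

$$\mathbb E_Q(\tilde{\mathcal L}_R\mid X_A)\le\mathcal L_A1_{\{G_A\text{ moderate},\ \Psi_A\le\Theta(A)\}}.$$

By Lemma 5, it follows that

$$0\le Y_{R,J}\le2e^{\Theta(A)},\qquad\mathbb E_QY_{R,J}\le1. \tag{10}$$

Below, $\|\cdot\|_s$ is the norm of $L^s(Q)$.

**Lemma 6** *Let $\Pi$ be either the identity on $L^2(Q)$ or the projection onto polynomials up to a given degree. Let $\mathcal R$ be a family of regular sets that contains $R$ w.h.p. Suppose that, for a fixed $\zeta\in(0,1)$, we have $m^2=o(T^\zeta)$ and*

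$$\|\Pi Y_{R,J}\|_2^2\le T^{(1-\zeta)r(A)}$$

*for all $R\in\mathcal R$ and all $J,A$ as above. Then (4) holds uniformly over $f$ in the range of $\Pi$ with finite variance under $P$.*

**Proof:** Let $\tilde{\mathcal L}=\mathbb E_R(1_{\mathcal R}(R)\tilde{\mathcal L}_R)$. The measure $\tilde P=\tilde{\mathcal L}\,Q$ satisfies $\tilde P\le P$ and has mass $z=1-o(1)$.

Take independent copies $R,R'$, and suppose both lie in $\mathcal R$. Put $J=R\cap R'$, and let $k,k'$ count their runs that meet $J$. The Hermite basis shows that $\Pi$ commutes with conditional expectation given any set of observations. Also, $X_R$ and $X_{R'}$ are independent under $Q$ given $X_J$. Hence

$$\mathbb E_Q(\Pi\tilde{\mathcal L}_R\cdot\Pi\tilde{\mathcal L}_{R'})=\mathbb E_Q(\Pi Y_{R,J}\cdot\Pi Y_{R',J})\le\tfrac12\big(T^{(1-\zeta)k}+T^{(1-\zeta)k'}\big).$$

If $J$ is empty, the left side is at most $1$, so the bound still holds.

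By Lemma 2, we may replace $R$ by the Poisson model at the cost of a factor $1+o(1)$. Given $R'$, the number of Poisson intervals that meet $R'$ is Poisson with mean at most $|R'|m/T\le2m^2/T$. By symmetry,

$$\|\Pi\tilde{\mathcal L}\|_2^2\le(1+o(1))\exp(2m^2T^{-\zeta})=1+o(1).$$

Thus $\|\Pi\tilde{\mathcal L}-z\|_2=o(1)$, which gives $|\int f\,d\tilde P-z\,\mathbb E_Qf|\le o(1)\sqrt{\operatorname{var}_Qf}$. The Cauchy–Schwarz inequality for the positive measure $P-\tilde P$ gives $|\int f\,d\tilde P-z\,\mathbb E_Pf|\le\sqrt{(1-z)\operatorname{var}_Pf}$. These two bounds imply (4). ∎

### The lower bounds

**Proof of Theorem 2, lower bounds:** a) Let $\gamma<\gamma_{\rm det}$. Choose $\tau_1$ close to $\tau$, and $\eta,\zeta$ small, so that

$$\frac{D_1+\eta}D\,\frac\gamma{\gamma_{\rm det}}+\eta<1-2\zeta.$$

Let $\mathcal R$ consist of the regular sets that satisfy Lemma 3 b). For a union $A$ of runs, $|A|\le\ell_*r(A)=o(r(A)\log T)$. Hence $2e^{\Theta(A)}\le T^{(1-\zeta)r(A)}$ for nonempty $A$. By (10), the same bound holds for $\|Y_{R,J}\|_2^2$.

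Apply Lemma 6 with $\Pi$ the identity and $0\le f\le1$. It shows that the total variation distance between $P$ and $Q$ tends to zero, so every test has risk at least $1-o(1)$.

b) Let $\gamma<\gamma_{\rm rec}$. For $\tau_1$ close to $\tau$, one of $i=1$ and $i=\infty$ satisfies

$$D_1\gamma^2(1-x_i^2)/2<\gamma b(1-a^i).$$

Choose $u$ strictly between the two sides. Condition on $R$ being regular, and reveal $B=R_i$ together with the multiset of lengths of the other $k$ runs. By Lemma 3 a), we may assume that $|R|=(1+o(1))m$, $|B|=(x_i+o(1))m$ and $k=(b(1-a^i)+o(1))m$.

By (6), all compatible regular sets are equally likely. Placing the $k$ runs one at a time shows that their number $N$ satisfies

$$N\ge(T/2)^k/k!=\exp\{(\gamma b(1-a^i)+o(1))\log^2T\}.$$

For each such set $R$, Lemma 5 and the law of large numbers give, w.h.p. under $P_R$,

$$\log(\mathcal L_R/\mathcal L_B)=\{D_1\gamma^2(1-x_i^2)/2+o(1)\}\log^2T\le u\log^2T.$$

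Every estimator therefore satisfies

$$\frac1N\sum_RP_R(\hat R=R)\le o(1)+\frac{e^{u\log^2T}}N\sum_RP_B(\hat R=R)\le o(1)+\frac{e^{u\log^2T}}N\to0.$$

The prior gives $\mathcal P$ mass $1-o(1)$, so the claim follows. ∎

**Proof of Theorem 3 a):** Take $\eta=1/8$, and let $\mathcal R$ be the family of all regular sets. Let $\Pi$ project onto degree at most $\Delta$. With $k=r(A)$, (10) gives $Y_{R,J}\le e^{U}$, where

$$U=C_3k^2\ell_*^2+\tfrac18k\log T$$

and $C_3$ depends only on $\tau_1$. Since $\mathbb E_QY_{R,J}\le1$, we have $\|Y_{R,J}\|_{1+\theta}\le e^{\theta U}$ for $0<\theta\le1$.

Gaussian hypercontractivity [16, Chapter 5] states that $\|f\|_s\le(s-1)^{\Delta/2}\|f\|_2$ for $s\ge2$ and polynomials $f$ of degree at most $\Delta$. Hölder's inequality with $s=1+1/\theta$ then yields

$$\log\|\Pi Y_{R,J}\|_2^2\le2\theta U+\Delta\log(1/\theta).$$

Choose $\theta=\min\{1,\log T/(8C_3k\ell_*^2)\}$. The first term is at most $\frac12k\log T$. The second is at most $8C_3\Delta k\ell_*^2/\log T$, which is at most $\frac14k\log T$ when $\Delta\le\log^2T/(32C_3\ell_*^2)$. So Lemma 6 applies with $\zeta=1/4$, provided $c$ is small enough. ∎

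**Proof of Theorem 3 b):** We convert a graph on $n$ vertices into a time series. The mixture kernels follow [14, 23], and the treatment of diagonal blocks adapts the planting of diagonals in [6]. The graph occupies only a small random part of the time axis, which is why any $\beta>0$ is allowed.

Put $T=\lceil n^{10/\beta}\rceil$, $k_0=\lceil n^{1/3}\rceil$, $\rho=bm/k_0$ and $q=\exp(-C_4\log^2m)$. Then $m=n^{o(1)}$, $\rho\to0$ and $\log(1/q)=o(\log n)$.

Consider a diagonal or off-diagonal block whose sides are at most $\ell_*=O(\log m)$. Let $\mu_0$ and $\mu_1$ be its laws under $\Gamma_1$ and $\Gamma_{1+\tau_1}$. By (9) with $\eta=1$, for large $C_4$,

$$\mu_1\Big(\frac{d\mu_1}{d\mu_0}>\frac1{2q}\Big)\le\big(2q\,e^{(D_1+1)\ell_*^2}\big)^{\theta_1}\le m^{-3}.$$

Let $\tilde\mu_1$ be $\mu_1$ conditioned on the complementary event. Then $q\tilde\mu_1\le\mu_0$, so $\tilde\mu_0=(\mu_0-q\tilde\mu_1)/(1-q)$ is a probability measure. Both laws can be sampled by rejection with acceptance probability at least $1/2$. The only normalizing constant involved is a chi-square probability, which can be computed to any inverse polynomial accuracy.

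The reduction has three steps.

1. Retain each vertex independently with probability $\rho$. Add a $\operatorname{Poisson}(n\rho(1-q)/q)$ number of dummy vertices. Include each edge involving a dummy independently with probability $q$.
2. Give each vertex an independent length, distributed as $L$ conditioned on $L\le\ell_*$. Build a symmetric matrix $G$ with these block sizes. Draw a diagonal block from $\tilde\mu_1$ for a retained vertex and from $\tilde\mu_0$ for a dummy. Draw an off-diagonal block from $\tilde\mu_1$ for an edge and from $\tilde\mu_0$ otherwise.
3. Give each vertex an interval of its length, with an independent uniform left endpoint in $\{1,\dots,T\}$. Index $G$ by the union $A$ of these intervals. Set $X_A=O(pI+\sqrt p\,G)^{1/2}$, where $O$ is a uniform $p\times|A|$ matrix with orthonormal columns. Fill the other times with independent $N(0,I_p)$ vectors.

The output is arbitrary if the intervals overlap or extend beyond $T$, if $|A|>n$, or if $pI+\sqrt p\,G$ is not positive definite. W.h.p. the total length is at most $2n\rho\ell_*/q=n^{2/3+o(1)}$. Since also $n^2/T\to0$, the conditions on the intervals hold w.h.p. Positive definiteness w.h.p. will follow from Lemma 5.

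A $\operatorname{Binomial}(N,\rho)$ law is within $\rho$ of $\operatorname{Poisson}(N\rho)$ in total variation [5]. By Pinsker's inequality, the Poisson laws with means $(n-k_0)\rho$ and $n\rho$ are within $k_0\rho/\sqrt{n\rho}=o(1)$ of each other. Up to an error $o(1)$, the vertices after step 1 can therefore be described as follows.

- The number of clique vertices is $\operatorname{Poisson}(bm)$ in the planted case and zero in the null case.
- Independently, there is a $\operatorname{Poisson}(n\rho/q)$ number of other vertices. Each is, independently, a retained vertex with probability $q$ and a dummy otherwise.

Condition on the number of vertices and on their lengths, positions and clique membership, but not on which of them are dummies. The blocks of $G$ are then independent. Every block involving a vertex outside the clique has law $q\tilde\mu_1+(1-q)\tilde\mu_0=\mu_0$, including the diagonal blocks. The remaining blocks, of which there are $O(m^2)$ w.h.p., have law $\tilde\mu_1$. Replacing it by $\mu_1$ costs $O(1/m)$ in total variation.

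Let $R$ be the union of the intervals of the clique vertices. By Lemma 5, the law of $G$ is within $o(1)$ of the law of $G_A$ under $P_R$. The law of $X_A$ under $P_R$ is invariant under rotations of $\mathbb R^p$, so step 3 generates its correct conditional distribution given $G_A$. Thus the output is within $o(1)$ of $P_R$.

In the null case this law is $Q$. In the planted case, Lemma 2 and $P(L>\ell_*)\le m^{-2}$ show that the joint law of $(R,X)$ is within $o(1)$ of that under the hidden Markov model with our prior. The reduction takes polynomial time, so a polynomial-time test with vanishing risk contradicts Hypothesis PC.

Finally, suppose that a polynomial-time estimator achieves exact recovery. Declare a planted clique if the retained vertices whose intervals lie in $\hat R$ form a clique of size at least $s=\lceil bm/2\rceil$. In the planted case this happens w.h.p. In the null case, the probability that the graph contains any such clique is at most $(nq^{(s-1)/2})^s$, which tends to zero because $m\ge\log T$ and $q\to0$. This again contradicts Hypothesis PC. ∎
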